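# Clone-Robust AI Alignment at a Near-Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward model trained on pairwise comparisons should barely change when paraphrases of existing responses enter the data. Procaccia, Schiffer and Zhang proved that a maximum likelihood estimator (MLE) with Voronoi weights has this property when one near-duplicate is added to a fixed set of alternatives. We ask how stable a weighted MLE can be when the set of alternatives in $\mathbb R^d$ is arbitrary and any number of clones are added, each within distance $\epsilon$ of an original. Voronoi weights then let the rewards move by order $\sqrt\epsilon$. We construct *multiscale weights* under which they move by $O(d\epsilon\log(2+\frac1{d\epsilon}))$, regardless of the number of alternatives or clones. We also prove a nearly matching lower bound for every rule that computes weights from the positions of the alternatives. The factor $d$ is necessary, and in each fixed dimension $d\ge2$ the optimal rate is $\epsilon\,(\log\frac1\epsilon)^{1-o(1)}$.

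## 1 Introduction

Reinforcement learning from human feedback (RLHF) aligns a language model by fitting a reward function to the choices that annotators make between pairs of responses. Annotators disagree, so the fitting procedure acts as a voting rule, and it can suffer from the defects of voting rules. The standard MLE ranks a response by how often it beats a random competitor. Filling the pool of competitors with rewordings of one answer can therefore change the rewards of all the others.

Procaccia, Schiffer and Zhang (2025) formalized protection against this effect as *robustness to approximate clones*. Their main theorem states that the MLE becomes robust once each alternative is weighted by the volume of its Voronoi cell. Their proof shows that one clone at distance $\epsilon$ moves the rewards by $O(\sqrt\epsilon)$, with a constant that depends on the original alternatives. They close by suggesting a comparison with other weighting schemes.

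A generated dataset may already be full of near-duplicates, and an adversary can clone all of its alternatives many times over. A guarantee for one clone cannot simply be iterated, because its constant changes with each insertion. We therefore have two goals:

1. to find weights whose guarantee is nearly linear in $\epsilon$ and independent of both the original alternatives and the number of clones, and
2. to determine how well any choice of weights can do.

### 1.1 Our Results

For the first goal, we replace the nearest-neighbor map behind the Voronoi weights by a random walk that approaches the alternatives in shrinking steps. Our main result, Theorem 4.2, is that the resulting rewards change by $O(d\epsilon\log(2+\frac1{d\epsilon}))$ under any number of $\epsilon$-clones. The estimator still ranks alternatives by weighted average win rate, and its weights still approximate the uniform distribution on the space of alternatives. A change of weights is necessary: the worst-case rate of Voronoi weights in fixed dimension is $\Theta(\sqrt\epsilon)$ (Theorem 3.3).

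For the second goal, Theorem 5.1 shows that under every weighting scheme, some collection of $\epsilon$-clones changes a reward difference by
$$\Omega\left(d\epsilon\cdot\max\left\{1,\frac{L}{\log(dL)\log^2(2L)}\right\}\right),\qquad L=\log\frac1\epsilon .$$
This holds on the unit ball for $d\ge2$ and $\epsilon\le1/(2d)$, with only two annotators. In particular, no weighting scheme achieves a linear rate.

### 1.2 Related Work

Independence of clones is due to Tideman (1987), and Conitzer et al. (2024) advocated it for alignment. Siththaranjan et al. (2024) related the MLE in RLHF to Borda count. The theorem of Procaccia et al. (2025) is, to our knowledge, the strongest earlier clone-robustness guarantee for this estimator. The survey of Halpern et al. (2026) phrases the definition uniformly over sets of alternatives, for one clone and without a rate. Delemazure (2026) studies approximate clones in elections.

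The closest work on weights is by Berriaud and Wattenhofer (2026) and Berriaud et al. (2026), who impose symmetry, fairness and locality axioms on individual weights. The latter paper bounds the weight captured by arbitrarily many clones of one point, with an error term quadratic in the number of original points. We control the whole weight distribution with no dependence on that number, but we do not claim their axioms. Ishiki (2026) selects a probability measure on each compact metric space continuously, whereas our concern is the optimal modulus of continuity.

Several tools come from elsewhere. Voronoi weights are an instance of the boundary measures of Chazal et al. (2010), and Theorem 3.3 adapts their square-root stability theorem and their "knife blade" example. Each step of our walk is an exponential mechanism (McSherry and Talwar, 2007), analyzed by the composition argument of differential privacy. Randomized projections are standard in Lipschitz extension (Lee and Naor, 2005), where they must be stable in the projected point; we need stability in the target set. For selecting a single point from a convex set, the best Lipschitz constant is known to have order $\sqrt d$ (see Przesławski and Yost, 1989).

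Our lower bound starts from a conflict between symmetry and merging, a form of which appears in Berriaud and Wattenhofer (2026). The construction in Lemma D.1 is inspired by interlacing arguments in nonlinear Banach space theory (Kalton, 2007), including their use by Braga, Gartland, Lancien, Motakis, Pernecká and Schlumprecht for maps between the spheres of $\ell_\infty^k$ and $\ell_1^k$. The potential in Appendix D follows the Bellman function method for martingale inequalities.

## 2 Model

We use the model of Procaccia et al. (2025) and identify each alternative with its context vector. The possible alternatives form a bounded Borel set $\mathcal S\subseteq\mathbb R^d$ of positive volume, rescaled to lie in the closed unit ball $\mathbb B$. The observed alternatives form a nonempty finite set $\mathcal M\subset\mathcal S$. Annotator $i\in[n]$ has a reward function $r_i^*:\mathcal S\to\mathbb R$.

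**Assumption 2.1.** Each $r_i^*$ is $K$-Lipschitz in the Euclidean norm, where $K>0$.

Let $\sigma(t)=1/(1+e^{-t})$. A random annotator chooses $x$ over $y$ with probability
$$p(x\succ y)=\frac1n\sum_{i=1}^n\sigma\big(r_i^*(x)-r_i^*(y)\big).$$
Since $\sigma'\le1/4$, this is $K/4$-Lipschitz in each argument. As in the earlier work, datasets are *representative*: the algorithm receives $p(x\succ y)$ for all $x,y\in\mathcal M$.

Throughout, $c$ and $C$ denote positive constants that depend only on their subscripts.

### 2.1 Weighting Schemes and the Weighted MLE

A *weighting scheme* $w$ assigns to each $\mathcal M$ a probability distribution $w_{\mathcal M}$ on $\mathcal M$, Borel measurably in the points of $\mathcal M$. For example, the *Voronoi weights* $w^{\rm V}_{\mathcal M}$ are the distribution of the alternative nearest to a uniform point of $\mathcal S$.

Given $\lambda>0$, the *weighted MLE* $\hat r_{\mathcal M}$ minimizes
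$$-\sum_{x,y\in\mathcal M}w_{\mathcal M}(x)w_{\mathcal M}(y)\,p(x\succ y)\log\sigma\big(r(x)-r(y)\big)+\frac\lambda2\sum_{x\in\mathcal M}w_{\mathcal M}(x)r(x)^2. \tag{1}$$
This objective is strongly convex in the rewards of the alternatives with positive weight. For those alternatives, the first-order condition is
$$\lambda\hat r_{\mathcal M}(x)+\sum_yw_{\mathcal M}(y)\,\sigma\big(\hat r_{\mathcal M}(x)-\hat r_{\mathcal M}(y)\big)=\sum_yw_{\mathcal M}(y)\,p(x\succ y), \tag{2}$$
as Procaccia et al. observed. The left side is the value at $\hat r_{\mathcal M}(x)$ of a function that does not depend on $x$ and has slope in $[\lambda,\lambda+\frac14]$. Equation (2) thus determines a unique reward for every other $x\in\mathcal S$, including alternatives of weight zero, and we take it as the definition there.

## 3 Sensitivity to Approximate Clones

Call a finite set $\mathcal M'$ an *$\epsilon$-cloning* of $\mathcal M$ if $\mathcal M\subseteq\mathcal M'\subset\mathcal S$ and each point of $\mathcal M'$ is within distance $\epsilon$ of $\mathcal M$.

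**Definition 3.1 (Clone Sensitivity).** The clone sensitivity of a weighting scheme is
$$\Delta_w(\epsilon)=\sup\big|\hat r_{\mathcal M}(x)-\hat r_{\mathcal M'}(x')\big|.$$
The supremum is over all populations satisfying Assumption 2.1, all $\mathcal M$, all $\epsilon$-clonings $\mathcal M'$ of $\mathcal M$, and all $x\in\mathcal M$, $x'\in\mathcal M'$ with $\|x-x'\|\le\epsilon$.

Old rewards change by at most $\Delta_w(\epsilon)$, and the new rewards of a clone and its original differ by at most $2\Delta_w(\epsilon)$. Hence $\Delta_w(\epsilon)\to0$ implies robustness to approximate clones in the sense of Procaccia et al.

Sensitivity is governed by the Wasserstein distance $W_1$ between weights. By Kantorovich–Rubinstein duality, $W_1(\nu,\nu')$ is the maximum of $\int f\,d(\nu'-\nu)$ over 1-Lipschitz $f$. For the lower bounds, let $o_1,o_2,o_3$ be equally spaced on a circle of radius $1/2$ about the origin, and let $B_i$ be the closed ball of radius $1/10$ about $o_i$. These balls are more than $1/2$ apart. A finite set is *spread* if it lies in their union and meets all three.

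**Lemma 3.2.** Fix a weighting scheme and write $W=W_1(w_{\mathcal M},w_{\mathcal M'})$.

(a) For all $\mathcal M,\mathcal M'$ and $x,x'\in\mathcal S$,
$$|\hat r_{\mathcal M}(x)-\hat r_{\mathcal M'}(x')|\le\frac K{4\lambda}\|x-x'\|+\frac K{4\lambda}\Big(1+\frac1{4\lambda}\Big)W.$$

(b) If $\mathcal M\subseteq\mathcal M'$ are spread, there are two annotators satisfying Assumption 2.1 and $a,b\in\mathcal M$ such that $\hat r_{\mathcal M}(a)=\hat r_{\mathcal M}(b)$ and $\hat r_{\mathcal M'}(a)-\hat r_{\mathcal M'}(b)\ge c_{K,\lambda}W$.

The proof is in Appendix A. Together with the geometry of Chazal et al. (2010), the lemma identifies the rate of the existing algorithm.

**Theorem 3.3.** Let $\mathcal S=\mathbb B$ and $d\ge2$. For all sufficiently small $\epsilon>0$,
$$c_{K,\lambda,d}\sqrt\epsilon\le\Delta_{w^{\rm V}}(\epsilon)\le C_{K,\lambda}\sqrt{d\epsilon}.$$

Appendix B contains the proof. The lower bound arises because a clone that protrudes by $\epsilon$ from a row of alternatives captures Voronoi volume from alternatives as far as $\sqrt\epsilon$ away.

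## 4 Multiscale Weighted MLE

In that example, points far from $\mathcal M$ react to very fine details of $\mathcal M$. We instead let each point approach $\mathcal M$ gradually, so that details of size $\epsilon$ matter little until it is close. Write $D(y)=\operatorname{dist}(y,\mathcal M)$.

**Definition 4.1 (Multiscale Weights).** Given $z\notin\mathcal M$, draw $U$ uniformly from $[0,1]$. Let $s_0$ be the unique number of the form $2^{U+k}$, $k\in\mathbb Z$, in $[D(z),2D(z))$, and let $s_j=2^{-j}s_0$. Starting from $Z_0=z$, draw $Z_{j+1}\in\mathbb R^d$ with density proportional to
$$y\mapsto\exp\Big(-\frac d{s_j}\big(2\|y-Z_j\|+8D(y)\big)\Big). \tag{3}$$
Let $\Pi_{\mathcal M}(z)=\lim_jZ_j$. The multiscale weights $w^{\rm ms}_{\mathcal M}$ are the distribution of $\Pi_{\mathcal M}(z)$ for $z$ uniform in $\mathcal S$.

Proposition 4.3 below confirms that this is a weighting scheme. Our main result bounds its sensitivity.

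**Theorem 4.2.** Under Assumption 2.1, for every $d\ge1$, every $\mathcal S$ and every $\epsilon>0$,
$$\Delta_{w^{\rm ms}}(\epsilon)\le C\,\frac K\lambda\Big(1+\frac1\lambda\Big)\,d\epsilon\log\Big(2+\frac1{d\epsilon}\Big).$$
The same bound holds if $\mathcal M'$ ranges over all finite subsets of $\mathcal S$ within Hausdorff distance $\epsilon$ of $\mathcal M$.

The last sentence also covers perturbing alternatives and deleting near-duplicates. The proof, in Appendix C, rests on the following accounting. Cloning changes $D$ by at most $\epsilon$ everywhere, however many clones are added. It therefore changes the law of the walk up to step $j$ by $O(d\epsilon/s_j)$. That step has expected length $O(s_j)$, so each scale contributes $O(d\epsilon)$. Only logarithmically many scales exceed $d\epsilon$.

The proof uses only the triangle inequality and the bound $\operatorname{vol}B(x,2s)\le2^d\operatorname{vol}B(x,s)$. It therefore applies in any metric space of diameter at most 2 with an atomless probability measure satisfying this bound, so $d$ may be an intrinsic dimension.

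### Relationship to Win Rates and the Full Alternative Space

By (2), the multiscale weighted MLE orders alternatives by weighted average win rate. Procaccia et al. also interpret (1) as the likelihood over all of $\mathcal S$, with each point replaced by its nearest observed alternative. Our weights replace each point by a random alternative that is, in expectation, within a constant factor of being nearest.

**Proposition 4.3.** Almost surely, $\Pi_{\mathcal M}(z)$ exists and belongs to $\mathcal M$. Every alternative has positive weight, and
$$\mathbb E\|\Pi_{\mathcal M}(z)-z\|\le47\operatorname{dist}(z,\mathcal M).$$

This is also proved in Appendix C. It implies that the $W_1$ distance from $w^{\rm ms}_{\mathcal M}$ to the uniform distribution on $\mathcal S$ is at most 47 times the smallest distance that any weights on $\mathcal M$ achieve.

### Estimating the Weights

The weights can be estimated by simulation. The function (3) equals $\max_{x\in\mathcal M}g_x$, where $g_x$ has $\|y-x\|$ in place of $D(y)$. Each $g_x$ is rotationally symmetric about a line, so integrating it and sampling from it are two-dimensional problems. Rejection sampling from $\sum_xg_x$ accepts with probability at least $1/|\mathcal M|$.

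## 5 A Lower Bound for All Weighting Schemes

We next show that the factor $d$ in Theorem 4.2 is necessary, and that the exponent of the logarithm cannot be lowered.

**Theorem 5.1.** Let $\mathcal S=\mathbb B$, $d\ge2$, $0<\epsilon\le1/(2d)$ and $L=\log(1/\epsilon)$. For every weighting scheme $w$,
$$\Delta_w(\epsilon)\ge c_{K,\lambda}\,d\epsilon\cdot\max\left\{1,\frac L{\log(dL)\log^2(2L)}\right\}.$$
More strongly, there is an instance with two annotators in which two alternatives are tied before an $\epsilon$-cloning and differ in reward by at least this amount afterward.

The second statement shows that the instability is more than a common shift of the rewards.

The proof, in Appendix D, has two parts. First, we construct a random set that turns into two independent copies of itself when its points move by $O(1/d)$. Next to one further independent copy, symmetry forces its expected share of the weight to rise from $1/2$ to $2/3$. This gives the factor $d$.

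Second, we nest moving copies of this set at many scales, so that weight is reallocated at all scales at once. The obstacle is that the velocities add up too. We prove a dichotomy at each scale: either the scheme reallocates more weight, or we can slow down the points that carry its weight.

## 6 Discussion

Our bounds differ by a factor of $O(\log(dL)\log^2(2L))$, which is $O((\log\log\frac1\epsilon)^3)$ in fixed dimension. We have not closed this gap or optimized the dependence on $\lambda$.

Theorem 5.1 concerns weighted MLEs whose weights depend on the contexts alone. Some restriction is needed: the maximin score $\min_yp(x\succ y)$ has sensitivity at most $K\epsilon/2$, but it judges each alternative by a single opponent. We do not know how much is gained by letting the weights in (1) depend on the comparisons.

Finally, our results assume representative data and address the worst case. Comparing the two schemes on real preference datasets is left to future work.

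## A Proof of Lemma 3.2

Here and below we use McShane's theorem: a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. Write $r=\hat r_{\mathcal M}$ and $r'=\hat r_{\mathcal M'}$.

**Part (a).** By (2) and the slope bound following it, $r$ and $r'$ are $K/(4\lambda)$-Lipschitz on $\mathcal S$. Fix $x\in\mathcal S$, and let $x_0$ maximize $r-r'$ over $\mathcal M\cup\{x\}$. Then $r(x_0)-r(y)\ge r'(x_0)-r'(y)$ for all $y\in\mathcal M$. Setting
$$g(y)=p(x_0\succ y)-\sigma\big(r'(x_0)-r'(y)\big),$$
we obtain from (2) that
$$\lambda r(x_0)\le\int g\,dw_{\mathcal M},\qquad\lambda r'(x_0)=\int g\,dw_{\mathcal M'}.$$
The function $g$ is $\frac K4(1+\frac1{4\lambda})$-Lipschitz, so $r(x)-r'(x)\le\frac K{4\lambda}(1+\frac1{4\lambda})W$. Exchanging the two sets bounds $r'(x)-r(x)$. The Lipschitz bound on $r'$ completes the proof.

**Part (b).** Choose a 1-Lipschitz $f$ with $f(0)=0$ and $\int f\,d(w_{\mathcal M'}-w_{\mathcal M})=W$. After relabeling the balls, $g=f\mathbf 1_{B_3}$ satisfies $|g|\le1$ and $\int g\,d(w_{\mathcal M'}-w_{\mathcal M})\ge W/3$.

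Let $t_1=\min\{K,1\}/8$ and $\psi(u)=\sigma(t_1-u)-\sigma(-t_1-u)$. This function is even, takes values in $(0,t_1/2]$, and has negative derivative for $u>0$. Hence, for a small $\eta>0$ depending only on $K$, the interval $[\psi(t_1)-\eta,\psi(t_1)+\eta]$ lies in $\psi([t_1/2,2t_1])$, and the equation
$$\psi(u(y))=\psi(t_1)+\eta g(y)$$
defines a $K$-Lipschitz function $u:B_3\to[t_1/2,2t_1]$. Define $t_2$ by
$$\tfrac12\tanh t_2=\psi(t_1)+\eta\int g\,dw_{\mathcal M}.$$
The right side is in $(0,t_1/2]$, so $0<t_2\le2t_1$. Consider these annotators.

| | on $B_1$ | on $B_2$ | on $B_3$ |
|---|---|---|---|
| $r_1^*$ | $t_1$ | $-t_1$ | $u$ |
| $r_2^*$ | $-t_2$ | $t_2$ | $t_2$ |

Values on different balls differ by at most $4t_1\le K/2$. Both functions are therefore $K$-Lipschitz, and we extend them to $\mathcal S$.

Pick $a\in\mathcal M\cap B_1$ and $b\in\mathcal M\cap B_2$. For every $y$ in the three balls,
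$$p(a\succ y)-p(b\succ y)=\tfrac12\Big(\psi(t_1)+\eta g(y)-\tfrac12\tanh t_2\Big)=\frac\eta2\Big(g(y)-\int g\,dw_{\mathcal M}\Big).$$
This has mean zero under $w_{\mathcal M}$ and mean at least $\eta W/6$ under $w_{\mathcal M'}$. By (2), $r(a)=r(b)$ and $r'(a)-r'(b)\ge\eta W/(6\lambda+\frac32)$. ∎

## B Proof of Theorem 3.3

**Upper bound.** The function
$$\phi(z)=\tfrac12\big(\|z\|^2-D(z)^2\big)=\max_{x\in\mathcal M}\big(\langle x,z\rangle-\tfrac12\|x\|^2\big)$$
is convex and 1-Lipschitz. Almost everywhere, its gradient is the alternative nearest to $z$. Define $\tilde\phi$ in the same way for an $\epsilon$-cloning $\mathcal M'$. Then $|\phi-\tilde\phi|\le2\epsilon$ on $\mathbb B$.

A smooth convex 1-Lipschitz function has a nonnegative Laplacian whose integral over $\mathbb B$ is at most $|\partial\mathbb B|=d|\mathbb B|$. Mollifying, integrating by parts and passing to the limit gives
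$$\int_{\mathbb B}\|\nabla\phi-\nabla\tilde\phi\|^2\le2\epsilon\big(2|\partial\mathbb B|+2|\partial\mathbb B|\big)=8d\epsilon|\mathbb B|,$$
where the two summands bound the boundary term and the Laplacian term. Thus $W_1(w^{\rm V}_{\mathcal M},w^{\rm V}_{\mathcal M'})\le\sqrt{8d\epsilon}$, and Lemma 3.2(a) applies.

**Lower bound.** Use coordinates centered at $o_1$, with basis vectors $\mathbf e_1,\dots,\mathbf e_d$. Put $\rho=1/20$ and $g=\epsilon\lfloor\sqrt{\rho/\epsilon}\rfloor$. With $j$ ranging over the integers, let
$$\mathcal M=\{o_2,o_3\}\cup\{j\epsilon\,\mathbf e_1:|j\epsilon|\le\rho\},\qquad\mathcal T=\{jg\,\mathbf e_1+\epsilon\,\mathbf e_2:|jg|\le\rho\}.$$
For small $\epsilon$, the set $\mathcal M'=\mathcal M\cup\mathcal T$ is an $\epsilon$-cloning of $\mathcal M$, and both sets are spread.

Let $f=\operatorname{dist}(\cdot,\mathcal T)$. When $\mathcal T$ is added, the alternative nearest to $z$ either stays the same or moves into $\mathcal T$, so its $f$-value cannot increase. Consider the region
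$$|z_1|\le\rho/2,\qquad\rho\le z_2\le2\rho,\qquad\|(z_3,\dots,z_d)\|\le\rho.$$
Here the nearest alternative does move into $\mathcal T$, because $g^2/4+(z_2-\epsilon)^2<z_2^2$. Its $f$-value drops by at least $\operatorname{dist}(z_1,g\mathbb Z)-\epsilon/2$. Integrating over the region gives $W_1(w^{\rm V}_{\mathcal M},w^{\rm V}_{\mathcal M'})\ge c_d\sqrt\epsilon$. Now apply Lemma 3.2(b). ∎

## C Proofs of Proposition 4.3 and Theorem 4.2

We begin with a single step of the walk.

**Lemma C.1.** If $Y$ has density proportional to (3), with $Z_j=z$ and $s_j=s$, then
$$\mathbb E\big[\|Y-z\|+8D(Y)\big]\le3D(z)+11s.$$

*Proof.* Let $x\in\mathcal M$ be nearest to $z$, and let $V=\operatorname{vol}B(x,s)$. Integrating (3) over $B(x,s)$ shows that its total mass $I$ is at least $Ve^{-d(2D(z)+10s)/s}$. Splitting space into dyadic annuli about $x$ gives
$$\int e^{-d\|y-z\|/s}dy\le e^{dD(z)/s}\,V\Big(1+\sum_{k\ge0}\big(2^{k+1}e^{-2^k}\big)^d\Big)\le e^{dD(z)/s}\,Ve^d,$$
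since the numbers $2^{k+1}e^{-2^k}$ are each below 1 and sum to less than $1.5$. Therefore
$$\mathbb E\exp\Big(\frac ds\big(\|Y-z\|+8D(Y)\big)\Big)=\frac1I\int e^{-d\|y-z\|/s}dy\le\exp\Big(\frac ds\big(3D(z)+11s\big)\Big).$$
Jensen's inequality finishes the proof. ∎

*Proof of Proposition 4.3.* Condition on $U$. Since $D(Z_0)\le s_0$, Lemma C.1 and induction give
$$\mathbb ED(Z_j)\le11s_j,\qquad\mathbb E\|Z_{j+1}-Z_j\|\le44s_j. \tag{4}$$
Both bounds are summable, so the walk converges almost surely to a point of $\mathcal M$. Summing Lemma C.1 over $j$ and cancelling the terms $\mathbb ED(Z_j)$ with $j\ge1$ gives
$$\sum_j\mathbb E\|Z_{j+1}-Z_j\|\le3D(z)+22s_0\le47D(z).$$

For positivity, fix $x\in\mathcal M$ and $j\ge1$. The event $\|Z_j-x\|\le s_j$ has positive probability. Conditioned on it, the induction for (4) restarts at step $j$ and gives $\mathbb E\|\Pi_{\mathcal M}(z)-x\|\le89s_j$. For large $j$, this is less than the distance from $x$ to any other alternative. Hence the limit equals $x$ with positive probability. ∎

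*Proof of Theorem 4.2.* Let $\mathcal M,\mathcal M'$ be within Hausdorff distance $\epsilon$, and use primes for objects defined from $\mathcal M'$. Then $|D-D'|\le\epsilon$ everywhere. By Lemma 3.2(a), it suffices to prove, for each $z\in\mathcal S\setminus(\mathcal M\cup\mathcal M')$ and each 1-Lipschitz $f$, that
$$\big|\mathbb Ef(\Pi_{\mathcal M}(z))-\mathbb Ef(\Pi_{\mathcal M'}(z))\big|\le Cd\epsilon\log\Big(2+\frac1{d\epsilon}\Big). \tag{5}$$
Use the same $U$ for both walks, and assume by symmetry that $D(z)\le D'(z)$.

The initial scales differ with probability
$$\min\{1,\log_2(D'(z)/D(z))\}\le2\epsilon/D'(z).$$
For any fixed $U$, the two expectations differ by at most $94D'(z)$, by the preceding proof. So this event contributes at most $188\epsilon$ to (5).

Now fix $U$ with $s_0=s_0'$. At step $i$, the functions (3) for the two sets have ratio in $[e^{-8d\epsilon/s_i},e^{8d\epsilon/s_i}]$, and so do their integrals. The joint densities $q,q'$ of $(Z_1,\dots,Z_{j+1})$ thus satisfy
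$$|\log(q/q')|\le\sum_{i\le j}16d\epsilon/s_i\le32d\epsilon/s_j.$$
It follows that $|q-q'|\le\min\{1,32d\epsilon/s_j\}(q+q')$. By (4), the expectations of $f(Z_{j+1})-f(Z_j)$ under the two walks differ by at most $88\min\{s_j,32d\epsilon\}$. Both walks start at $z$, and $s_0\le4$. Summing over $j$ bounds the difference of the conditional expectations by
$$88\sum_{j\ge0}\min\{4\cdot2^{-j},32d\epsilon\}\le Cd\epsilon\log\Big(2+\frac1{d\epsilon}\Big).$$
This proves (5). ∎

## D Proof of Theorem 5.1

Fix $w$ and $\epsilon$, and write $d_H$ for Hausdorff distance. Let $\Lambda\epsilon$ be the supremum of $W_1(w_{\mathcal M},w_{\mathcal M'})$ over spread sets with $d_H(\mathcal M,\mathcal M')\le\epsilon$. The union of two such sets is a spread $\epsilon$-cloning of each. By the triangle inequality, some spread set and a spread $\epsilon$-cloning of it have weights at distance at least $\Lambda\epsilon/3$. By Lemma 3.2(b), it is enough to bound $\Lambda$ from below.

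With $A=\max\{1,\Lambda/d\}$, we will prove
$$\Lambda\ge cd\qquad\text{and}\qquad L\le CA\log^2(2A)\log(dA). \tag{6}$$
The first inequality gives $\Lambda\ge c'dA$. The second gives $A\ge c''L/(\log(dL)\log^2(2L))$: this is immediate if $A\ge L$, and otherwise we replace $A$ by $L$ inside the logarithms. The theorem follows.

We will repeatedly use that any two spread sets satisfy
$$W_1(w_{\mathcal M},w_{\mathcal M'})\le\Lambda\big(d_H(\mathcal M,\mathcal M')+\epsilon\big). \tag{7}$$
To see this, let $h=d_H(\mathcal M,\mathcal M')\le1/5$. For $t\in[0,1]$, the sets
$$\{(1-t)x+tx':x\in\mathcal M,\ x'\in\mathcal M',\ \|x-x'\|\le h\}$$
are spread and move from $\mathcal M$ to $\mathcal M'$ at Hausdorff speed at most $h$. Divide $[0,1]$ into $\lceil h/\epsilon\rceil$ equal parts.

### D.1 A Set That Doubles

**Lemma D.1.** For each $k\ge1$ there is a random finite family of affine paths from $[0,1]$ to the unit ball of $\mathbb R^k$, each of speed at most $2/k$, with the following properties. Let $H(u)$ be the set of their positions at time $u$, and let $G$ be a copy of $H(0)$ independent of the family.

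(a) $H(1)$ is the union of two sets that are independent of each other, each distributed as $H(0)$.

(b) For all $u$ and $\delta>0$, $\Pr[\operatorname{dist}(H(u),G)\le\delta]\le(512\delta)^k$.

(c) Suppose $u$ is 0, 1, or an independent uniform point of $[0,1]$. Then $H(u)\cup G$ contains two distinct points within distance $\delta$ with probability at most $2\sqrt{512k\delta}$.

*Proof.* A *star* consists of independent uniform points $\xi,\eta_1,\dots,\eta_{2^k}$ of the unit ball. At *stage* $t$, it occupies the points $(1-t)\xi+t\eta_l$. For each $j=0,\dots,k-1$, take $2^{k-j}$ stars and put them at stage $(j+u)/k$ at time $u$. All stars are independent.

The set $H(0)$ consists of $2^k$ independent uniform points and $2^{k-j}$ stars at stage $j/k$ for each $1\le j<k$. The set $H(1)$ has twice as many stars at each of these stages. It also has two stars at stage 1, which form $2\cdot2^k$ independent uniform points. This proves (a).

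The sets $H(u)$ and $G$ come from at most $2^{2k+2}\le16^k$ paths in total. Points of different stars are within $\delta$ with probability at most $(2\delta)^k$, because $\max\{t,1-t\}\ge1/2$. A union bound gives (b).

Two points of one star coincide at stage 0. At stage $t>0$, they are within $\delta$ with probability at most $(\delta/t)^k$. Each positive stage is at least $\bar u/k$, where $\bar u=u$ if $u>0$ and $\bar u=1$ if $u=0$. For fixed $u$, the probability in (c) is therefore at most
$$\min\{1,(512k\delta/\bar u)^k\}\le\sqrt{512k\delta/\bar u}.$$
Averaging over $u$ proves (c). ∎

Let $\Omega$ be the event that $\operatorname{dist}(H(u),G)\ge\delta_0$ for all $u\in[0,1]$ if $k\ge2$, or for $u\in\{0,1\}$ if $k=1$. Fix an absolute constant $\delta_0\in(0,1/1024)$ such that $\Pr[\Omega]\ge199/200$ for every $k$. This is possible by (b). For $k=1$, the failure probability is at most $1024\delta_0$. For $k\ge2$, a union bound over a grid of times bounds it by $(2/\delta_0)(1024\delta_0)^2$.

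### D.2 The Dependence on Dimension

Take $k=d$ and $\mathcal M(u)=\bigcup_{i=1}^3\big(o_i+\frac1{10}(H(u)\cup G)\big)$. Let $Y(u)$ be the total weight of the three copies of $H(u)$.

The set $\mathcal M(0)$ depends symmetrically on two independent, identically distributed sets, and $\mathcal M(1)$ depends symmetrically on three. In each case those sets are almost surely disjoint. Hence $\mathbb EY(0)=1/2$ and $\mathbb EY(1)=2/3$, so some outcome in $\Omega$ has $Y(1)-Y(0)\ge1/7$.

For this outcome, test the weights against the distance to the copies of $G$, truncated at $\delta_0/10$. By (7),
$$\frac{\delta_0}{70}\le W_1(w_{\mathcal M(0)},w_{\mathcal M(1)})\le\Lambda\Big(\frac1{5d}+\epsilon\Big)\le\frac\Lambda d.$$
This is the first inequality in (6).

### D.3 Motions and Their Scores

Set
$$P=dA\ge2,\qquad\kappa=\frac{\delta_0}{57600(e^{10}+1)},\qquad\ell=\lceil C_0\log(2A)\rceil,\qquad N=\lceil160\ell^2A/\kappa\rceil,$$
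where the absolute constant $C_0$ is large enough that $13\ell Ae^{-\ell}\le\kappa/2$. Note that $\Lambda\le P$.

For $\gamma\in[0,1]$, a *$\gamma$-motion* of duration $T\ge\epsilon$ is a finite family of distinct affine paths $x_i:[0,T]\to\mathbb R^d$, with velocities $v_i$ and real *marks* $f_i$. Writing $\mathcal M(t)=\{x_i(t)\}_i$, we require, for all $i,j,t$,
$$\|v_i\|\le\ell+1,\qquad d_H\big(\mathcal M(t),\{o_1,o_2,o_3\}\big)\le\frac\gamma{10},\qquad|f_i-f_j|\le(1+\gamma)\|x_i(t)-x_j(t)\|.$$
In particular, $\mathcal M(t)$ is spread. The motion is *separated* if distinct paths stay at distance at least $T$.

Let $F(t)$ be the mean of the marks under $w_{\mathcal M(t)}$. This is well defined because coinciding points have equal marks. Let $\mathcal E(t)$ be the mean of $e^{\|v_i\|}$, which is defined at all but finitely many times. Writing $\operatorname{avg}$ for the average over $t\in[0,T]$, define the *score*
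$$\Psi=\frac{F(T)-F(0)}{dT}-\kappa\operatorname{avg}\mathcal E.$$
The first term measures how quickly weight is reallocated. The second penalizes weight on fast points.

Extend the marks at time $t$ to a 2-Lipschitz function on $\mathbb R^d$. Its value at $x_i(t')$ differs from $f_i$ by at most $2(\ell+1)|t-t'|$. Together with (7), this gives
$$|F(t)-F(t')|\le6\ell P\big(|t-t'|+\epsilon\big). \tag{8}$$
The first term of any score is therefore at most $12\ell A$, and so is the score itself.

**Lemma D.2.** There is an absolute constant $C_1$ with the following property. Suppose a separated $\gamma$-motion has $\gamma\le1-1/N$, duration $T\in[\epsilon P^{C_1},1]$ and score $\Psi\ge-\kappa$. Then there is a separated $(\gamma+1/N)$-motion with duration in $[TP^{-C_1},T]$ and score at least $\Psi+\kappa/(12\ell)$.

To deduce the second inequality in (6), start with the stationary points $o_1,o_2,o_3$, zero marks and duration $1/2$. This is a separated 0-motion with score $-\kappa$. If $\epsilon\le\frac12P^{-C_1N}$, then $N$ applications of Lemma D.2 produce a score above $12\ell A$, which is impossible. Thus
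$$L\le\log2+C_1N\log P\le CA\log^2(2A)\log(dA).$$

### D.4 Proof of Lemma D.2

Let $\rho=P^{-C_2}$ and $C_1=3C_2+1$, where $C_2$ is a sufficiently large absolute constant. Put $a=\rho T$, and note that $\epsilon\le\rho^3T/2$. We write $O_*(x)$ for a quantity of absolute value at most $P^Cx$, with $C$ an absolute constant independent of $C_2$. Each of $d,A,\ell,e^\ell,N$ is $O_*(1)$.

**Step 1: Choose points of similar speed.** Let $w_i(t)$ be the weight of $x_i(t)$. Since $\Psi\ge-\kappa$, we have $\operatorname{avg}\mathcal E\le13\ell A/\kappa$. By the choice of $\ell$, the paths of speed at least $\ell$ have average total weight at most $1/2$. So for some $q\in\{1,\dots,\ell\}$, the class
$$J=\{i:q-1\le\|v_i\|<q\}$$
has average total weight at least $1/(2\ell)$. Define
$$s=e^{-q/2},\qquad\alpha_i=s^2e^{\|v_i\|}\in[1/e,1)\quad(i\in J),\qquad\mu(t)=\sum_{i\in J}\alpha_iw_i(t).$$
Then $\mu:=\operatorname{avg}\mu(t)\ge1/(6\ell)$. Call the class *slow* if $q\le9$ and *fast* otherwise. In the fast case, $s\le1/144$ and $\|v_i\|\ge9$ for $i\in J$.

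**Step 2: Replace these points by clusters.** In the slow case, let $k=d$ and $\hat v_i=0$, and let $Q_i$ be the identity. In the fast case, let $k=d-1$ and $\hat v_i=v_i/\|v_i\|$, and let $Q_i$ be a linear isometry from $\mathbb R^k$ onto $v_i^\perp$.

Draw one pair $H,G$ from Lemma D.1, and put $b=576sa/d$. For $(u,h)\in[0,1]^2$, form $\mathcal M(t,u,h)$ by replacing each $x_i(t)$, $i\in J$, with a cluster made of

- a *passive part* $x_i(t)+aQ_iG$, and
- an *active part* $x_i(t)+aQ_iH(u)+bh\hat v_i$.

Each remaining point is a cluster by itself. Cluster $i$ lies within $3a$ of $x_i(t)$. Since $30\rho\le1/N$, the new set is within Hausdorff distance $(\gamma+1/N)/10$ of $\{o_1,o_2,o_3\}$, so it is spread.

By (7), its weights are within $W_1$ distance $4Pa$ of $w_{\mathcal M(t)}$. Moving weight from $x_i(t)$ to a different cluster costs at least $T/2$ per unit. The total weights $\tilde w_i$ of the clusters therefore satisfy, for every outcome,
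$$\sum_i|\tilde w_i-w_i(t)|=O_*(\rho). \tag{9}$$

Let $Y(t,u,h)$ be the sum over $i\in J$ of $\alpha_i$ times the weight of the active part of cluster $i$. Then $0\le Y\le\min\{1,\mu(t)+O_*(\rho)\}$. Put $y(u,h)=\operatorname{avg}\mathbb EY(t,u,h)$. At $h=0$, the symmetry argument of Section D.2 and (9) give $y(0,0)=\mu/2+O_*(\rho)$ and $y(1,0)=2\mu/3+O_*(\rho)$. Hence
$$y(1,0)-y(0,0)\ge\mu/8. \tag{10}$$

**Step 3: Choose a loop.** We move $(u,h)$ periodically along straight *legs*, each traversed at constant speed in time $\theta$.

- *Case 1: the class is slow.* Move back and forth between $\pi_0=(0,0)$ and $\pi_1=(1,0)$, with $\theta=576a/d$.
- *Case 2: the class is fast, and $y(1,h)-y(0,h)<\mu/12$ for some $h$.* By (10), either $y(1,0)-y(1,h)$ or $y(0,h)-y(0,0)$ is at least $\mu/48$. Write that difference as $y(\pi_1)-y(\pi_0)$. Move back and forth between $\pi_0$ and $\pi_1$, with $\theta=576a/d$.
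- *Case 3: the class is fast, and $y(1,h)-y(0,h)\ge\mu/12$ for all $h$.* Follow the loop $(0,0)\to(0,1)\to(1,1)\to(1,0)\to(0,0)$, with $\theta=4a/(ds)$.

In Cases 1 and 2, $y(\pi_1)-y(\pi_0)\ge\mu/48$. In all cases, $\theta\ge\rho^3T$ and $\theta=O_*(\rho T)$. Start the loop at a uniformly random phase, independent of $H$ and $G$.

An active point of cluster $i$ now has velocity $v_i+\nu$. In Case 1, $\|\nu\|\le1$. In the fast cases, there are two kinds of legs. If $u$ varies, then $\nu\perp v_i$ and $\|\nu\|\le s$, since $k\ge d/2$. If $h$ varies, then $\nu=\beta\hat v_i$, where $\beta$ is common to all clusters and $|\beta|\le s$. In Case 3, $\beta=144s^2$ on the leg with $u=0$, and $\beta=-144s^2$ on the leg with $u=1$. All speeds remain at most $\ell+1$.

**Step 4: Bound the speed penalty.** In Case 1,
$$e^{\|v_i+\nu\|}\le e^{\|v_i\|}+e^{10}\alpha_i.$$
In the fast cases, set $\beta=0$ on legs where $u$ varies. On those legs, $\|v_i+\nu\|\le\|v_i\|+s^2/2$. On the other legs, $\|v_i+\nu\|=\|v_i\|+\beta$. Since $e^x\le1+x+x^2$ for $|x|\le1$, on every leg
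$$e^{\|v_i+\nu\|}\le e^{\|v_i\|}+\alpha_i\big(1+\beta/s^2\big).$$

At each fixed time, the position on the loop is uniform. In Case 2, the two signs of $\beta$ are equally likely given $(u,h)$, while the weights depend only on the current set. The term $\beta Y/s^2$ thus has mean zero. In Case 3, its time-averaged mean is
$$\frac{144}4\int_0^1\big(y(0,h)-y(1,h)\big)\,dh\le-3\mu.$$
Let $\tilde{\mathcal E}(t)$ be the weighted mean of $e^{\text{speed}}$ for the new points. By (9),
$$\mathbb E\operatorname{avg}\tilde{\mathcal E}\le\operatorname{avg}\mathcal E+O_*(\rho)+\begin{cases}e^{10}\mu&\text{in Cases 1 and 2},\\-2\mu&\text{in Case 3}.\end{cases} \tag{11}$$

**Step 5: Assign marks and cut time into windows.** Every point of cluster $i$ inherits the mark $f_i$. In Cases 1 and 2, if $\Omega$ holds, we also adjust the marks of the active part. We add $\delta_0a\alpha_i$ during legs toward $\pi_1$, and we subtract it during legs toward $\pi_0$.

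Within a cluster, the marks are 1-Lipschitz by the definition of $\Omega$. Here we use that $k\ge2$ in Case 1 and $u\in\{0,1\}$ in Case 2. Between clusters whose centers are at distance $X\ge T$, the Lipschitz ratio is at most
$$\frac{(1+\gamma)X+a}{X-6a}\le1+\gamma+26\rho\le1+\gamma+\frac1N.$$

Let $[t_-,t_+]$ be the union of the complete legs in $[0,T]$. It omits time at most $2\theta$. Cut each complete leg into equal *windows* of length $T'\in[\rho^3T/2,\rho^3T]$. After identical paths are identified, each window carries a $(\gamma+1/N)$-motion of duration $T'\ge TP^{-C_1}\ge\epsilon$. Write $\Psi'$ for its score. We claim that
$$\mathbb E\sum_{\text{windows}}T'\Psi'\ge T\big(\Psi+\kappa\mu-O_*(\rho)\big). \tag{12}$$

Let $\tilde F(t)$ be the weighted mean of the inherited marks. Extending the old marks at time $t$ to a 2-Lipschitz function shows that $|\tilde F(t)-F(t)|\le6a+8Pa$. The contribution of the inherited marks to the sum telescopes, and by (8) it equals
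$$\frac{\tilde F(t_+)-\tilde F(t_-)}d=\frac{F(T)-F(0)}d+O_*(\rho T).$$
The speed penalties contribute at least $-\kappa T\operatorname{avg}\tilde{\mathcal E}$. With (11), this proves (12) in Case 3.

In Cases 1 and 2, the adjustments to the marks contribute an additional $(\delta_0a/d)\mathbf 1_\Omega\Sigma$. Here $\Sigma$ sums, over complete legs, the value of $Y$ at the $\pi_1$ end minus its value at the $\pi_0$ end. Each visit to an endpoint during $[0,T]$, except the first and last, belongs to two complete legs. Hence
$$\Sigma\ge2\sum_{\text{visits to }\pi_1}Y-2\sum_{\text{visits to }\pi_0}Y-2.$$
The visit times for each endpoint form a uniformly shifted lattice of spacing $2\theta$. Since $\operatorname{avg}\mathbb E[Y\mathbf 1_{\Omega^c}]\le2\mu/200$, we get
$$\mathbb E[\mathbf 1_\Omega\Sigma]\ge\frac T\theta\Big(\frac\mu{48}-\frac\mu{100}\Big)-2\ge\frac{T\mu}{100\,\theta}-2.$$
The adjustments therefore contribute at least
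$$\frac{\delta_0\mu T}{57600}-O_*(\rho T)=\kappa(e^{10}+1)\mu T-O_*(\rho T)$$
in expectation. With (11), this proves (12) in Cases 1 and 2.

**Step 6: Select a separated window.** Suppose a window is not separated. Then two distinct paths of the same cluster come within $T'$ of each other. Their relative speed is at most 2, so they stay within $3T'$ throughout the window.

Almost surely, these paths arise from distinct affine paths in $H(u(t))\cup G$. This is clear if both are active or both are passive, and otherwise it follows from Lemma D.1(b). So at all but at most one time in the window, $H(u(t))\cup G$ has two distinct points within $3T'/a\le3\rho^2$.

At each fixed time, $u(t)$ is independent of $H$ and $G$, and its law is a mixture of the uniform distribution and point masses at 0 and 1. By Lemma D.1(c), the windows that are not separated have expected total length $O_*(\rho T)$.

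Every window has score at most $12\ell A$, and $|\Psi|=O_*(1)$. If every separated window in every outcome had score below $\Psi+\kappa\mu/2$, the left side of (12) would be at most
$$T\big(\Psi+\kappa\mu/2+O_*(\rho)\big).$$
Since $1/\mu=O_*(1)$, this contradicts (12) when $C_2$ is large enough. Some separated window therefore has score at least $\Psi+\kappa\mu/2\ge\Psi+\kappa/(12\ell)$. This proves Lemma D.2 and completes the proof of Theorem 5.1. ∎
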